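\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Noise-Independent Learning Error in
Byzantine-Robust Decentralized Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits BRAVO-SAGA and BRAVO-LSVRG, two variance-reduced methods for
decentralized optimization under Byzantine attacks. Peng, Li and Ling proved that
both converge linearly up to a learning error that does not involve the stochastic
gradient noise. We give a simpler proof of their theorem, with all of its constants.
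The update direction is written as a sum of four terms centered at the optimal
solution, and each term is bounded directly. One computation covers both methods,
and it needs neither the co-coercivity inequality nor a separate variance bound for
the corrected gradient. The resulting error bound is also smaller: as the step size
tends to zero, it matches the lower bound with the exact constant.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In \textit{decentralized stochastic optimization}, the agents of a network fit a
common model $\tilde x\in\R^p$ by sampling their own data and exchanging models with
their neighbors. Agent $w$ holds $J$ samples, which define the local cost
\begin{equation}
F_w(\tilde x):=\frac1J\sum_{j=1}^J F_{w,j}(\tilde x).
\end{equation}
Some agents may be Byzantine \cite{lamport}, meaning that they send whatever they
like. The remaining agents then face two sources of error, the attacks and their own
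sampling noise. Peng, Li and Ling \cite{bravo} showed that variance reduction
removes the second source while keeping a linear rate. Our aim is to prove this
result, Theorem~1 of \cite{bravo}, with as little machinery as possible.

\subsection{Related works}

Total variation (TV) penalties were used for robust consensus in \cite{benameur},
for Byzantine-robust learning with a server in \cite{rsa}, and for its decentralized
counterpart DRSA in \cite{drsa}. The BRAVO methods of \cite{bravo} combine DRSA with
SAGA \cite{saga} or with loopless SVRG (LSVRG) \cite{lsvrg}.

The closest work, and the only earlier proof of the theorem that we know of, is
\cite[Appendix~A]{bravo}. It separates the corrected gradient into its mean and its
fluctuation, and bounds the variance once for each method. As in \cite{rsa}, it then
cancels a squared gradient difference by the co-coercivity inequality for smooth
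strongly convex functions \cite[Theorem~2.1.12]{nesterov}. The work of
\cite{proxdbro} analyzes a proximal extension, with different constants, by tracking
Bregman divergences at the stored points. The work of \cite{redsega} replaces data
sampling by gradient sketching.

Our devices come from \textit{single-agent variance reduction}. Centering the sample
gradients at the optimum goes back to \cite{svrg,saga}. Treating SAGA and a
randomized SVRG as one method with a table of stored points is due to
\cite{hofmann}; see also \cite{gorbunov}. That strong monotonicity and Lipschitz
continuity suffice, without co-coercivity, was shown in \cite{balamurugan}. A recent
short analysis of SAGA \cite{zhu} takes another route, through concentration of the
delays, and gives high-probability bounds. These single-agent results cover neither
a subgradient step on a nonsmooth penalty nor Byzantine messages, and our proof
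invokes none of them.

\subsection{Our contributions}

\noindent\textbf{(C1)} We prove Theorem~1 of \cite{bravo} from one four-term
identity, \eqref{eq:split} below. The co-coercivity inequality, the step size
restriction attached to it, the nested splittings and the second pass for SAGA all
disappear. We keep from \cite{bravo} the Lyapunov function, which is part of the
statement, and the use of Young's inequality on the attack.

\noindent\textbf{(C2)} The same proof gives a sharper theorem. It holds with the
strong convexity constant $\mu_w$ in place of $\mu_wL_w/(\mu_w+L_w)$, and it
identifies the exact constant in the worst-case learning error for small step sizes.

\section{Problem Formulation}

The agents are the vertices of an undirected graph, and $\cR$ is the set of regular
ones. A regular agent $w$ has regular neighbors $\cR_w$ and Byzantine neighbors
$\cB_w$, which it cannot tell apart. Let $\mathcal{E}_R$ be the set of edges between
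regular agents, each counted once, and let $x$ stack the models $x_w\in\R^p$,
$w\in\cR$. For $\lambda>0$, the TV-penalized problem of \cite{bravo} is, up to a
constant factor,
\begin{equation}\label{eq:problem}
x^*=\arg\min_x\,\{f(x)+T(x)\},\qquad
f(x):=\sum_{w\in\cR}F_w(x_w),\qquad
T(x):=\lambda\sum_{\{w,v\}\in\mathcal{E}_R}\|x_w-x_v\|_1 .
\end{equation}
If the regular agents form a connected graph and $\lambda$ is large, each block of
$x^*$ minimizes $\sum_{w\in\cR}F_w$ \cite{drsa}. The theorem concerns the distance
to $x^*$, so we need neither this fact nor its hypotheses.

\section{The BRAVO Methods}

We describe the two methods together. Agent $w$ starts from a given $x_w^0$ and has
stored points $\phi_{w,1}^k,\dots,\phi_{w,J}^k$, initially equal to $x_w^0$. At time
$k$ it draws an index $i_w^k$ and computes
\begin{equation}\label{eq:g}
g_w^k=F'_{w,i_w^k}(x_w^k)-F'_{w,i_w^k}(\phi^k_{w,i_w^k})
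+\frac1J\sum_{j=1}^JF'_{w,j}(\phi^k_{w,j}).
\end{equation}
If $z_{vw}^k$ is the message that Byzantine agent $v$ sends to $w$, the stacked
update is
\begin{equation}\label{eq:update}
x^{k+1}=x^k-\alpha\big(g^k+t(x^k)+a^k\big),
\end{equation}
where
\begin{equation}
t_w(x):=\lambda\sum_{v\in\cR_w}\sign(x_w-x_v),\qquad
a_w^k:=\lambda\sum_{v\in\cB_w}\sign(x_w^k-z_{vw}^k).
\end{equation}
The sign acts entrywise, and $\sign(0)=0$ as in \cite{bravo}. Since its entries lie
in $[-1,1]$, we always have
\begin{equation}\label{eq:rb}
\|t(x)\|\le r:=\Big(\sum_{w\in\cR}\lambda^2|\cR_w|^2p\Big)^{1/2},\qquad
\|a^k\|\le b:=\Big(\sum_{w\in\cR}\lambda^2|\cB_w|^2p\Big)^{1/2}.
\end{equation}

After \eqref{eq:g} is computed, BRAVO-SAGA overwrites the stored point of index
$i_w^k$ by $x_w^k$. In BRAVO-LSVRG, all stored points equal one reference point
$y_w^k$, which is overwritten by $x_w^k$ with probability $1/J$. In both methods,
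therefore, \emph{each stored point becomes $x_w^k$ with probability $1/J$ and is
otherwise unchanged}. The proof uses nothing else about the storage rule.

\section{Theoretical Analysis}

\subsection{Assumptions}

The following hypotheses are those of \cite{bravo}, without network connectivity.

\begin{assumption}\label{as:sampling}
\textbf{(Uniform Sampling)} Conditionally on the history before the draws of time
$k$, each $i_w^k$ is uniform on $\{1,\dots,J\}$, and each reference point of
BRAVO-LSVRG is overwritten with probability $1/J$.
\end{assumption}

\begin{assumption}\label{as:convex}
\textbf{(Strong Convexity)} Each $F_w$, $w\in\cR$, is $\mu_w$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:smooth}
\textbf{(Lipschitz Continuous Gradients)} Each $F'_{w,j}$, $w\in\cR$, is
$L_w$-Lipschitz.
\end{assumption}

The sample costs need not be convex. The messages $z_{vw}^k$ may depend on all draws
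up to and including time $k$. We write $\mu:=\min_{w\in\cR}\mu_w$ and
$L:=\max_{w\in\cR}L_w$.

\subsection{Main theorems}

The quantity to be bounded is
\begin{equation}\label{eq:V}
V^k:=\|x^k-x^*\|^2+8J\alpha^2L^2S^k,\qquad
S^k:=\sum_{w\in\cR}\frac1J\sum_{j=1}^J\|\phi_{w,j}^k-x_w^*\|^2 .
\end{equation}
For BRAVO-LSVRG, $S^k$ reduces to $\sum_{w\in\cR}\|y_w^k-x_w^*\|^2$, so
\eqref{eq:V} includes both Lyapunov functions of \cite{bravo}.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:sampling}--\ref{as:smooth} hold, and let
$\alpha,\epsilon,\eta>0$ satisfy
\begin{equation}\label{eq:budget}
\eta+\epsilon+12\alpha L^2\le2\mu\qquad\text{and}\qquad 2J\eta\alpha\le1 .
\end{equation}
Then, for both methods, every attack and every $k\ge0$,
\begin{equation}\label{eq:main}
\E[V^k]\le(1-\eta\alpha)^kV^0+\Delta_0,\qquad
\Delta_0:=\frac{\alpha}{\eta}\,(16r^2+4b^2)+\frac{b^2}{\epsilon\eta}.
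\end{equation}
\end{theorem}

The proof is in \ref{app:upper}. The theorem of Peng, Li and Ling follows over its
whole range of parameters.

\begin{corollary}[Theorem 1 of \cite{bravo}]\label{cor:bravo}
Let Assumptions \ref{as:sampling}--\ref{as:smooth} hold, and put
$m:=\min_{w\in\cR}\frac{\mu_wL_w}{\mu_w+L_w}$. Take $\epsilon\in(0,2m)$,
$\eta=m-\epsilon/2$ and $0<\alpha\le\frac{\eta}{12L^2J}$. Then both methods satisfy
$\E[V^k]\le(1-\eta\alpha)^kV^0+\Delta$, where
\begin{equation}
\Delta:=\frac{\alpha}{\eta}\sum_{w\in\cR}
\big(32\lambda^2|\cR_w|^2p+4\lambda^2|\cB_w|^2p\big)
+\frac1{\epsilon\eta}\sum_{w\in\cR}\lambda^2|\cB_w|^2p .
\end{equation}
\end{corollary}

\begin{proof}
We have $\eta<m\le\min\{\mu,L\}$. Hence
$\eta+\epsilon+12\alpha L^2\le2\eta+\epsilon=2m\le2\mu$ and
$2J\eta\alpha\le\eta^2/(6L^2)\le1$. Theorem~\ref{thm:upper} applies, and
$\Delta_0\le\Delta$.
\end{proof}

\begin{remark}
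The saving comes from the choice of center. In \cite{bravo}, $g_w^k$ is centered at
its mean $F'_w(x_w^k)$. The change of the gradient between $x_w^*$ and $x_w^k$ is
then counted twice, in the mean and again in the variance, and co-coercivity is
brought in to cancel the first copy. This produces the constant $m$ and the further
condition $\alpha\le1/(4(\mu_w+L_w))$. When $g_w^k$ is centered at $F'_w(x_w^*)$,
the change is counted once and there is nothing to cancel.
\end{remark}

To show that the shorter argument is tight, we recall the lower bound of
\cite[Theorem~2]{bravo} and make its constant explicit. It concerns the following
class of methods.

\begin{assumption}\label{as:span}
\textbf{(Span Condition)} For every $w\in\cR$ and $k$, the displacement
$x_w^k-x_w^0$ lies in the span of the vectors $h_w^l+t_w(x^l)+a_w^l$, $l<k$. Here
$h_w^l$ is formed from the sample gradients of agent $w$ at $x_w^0,\dots,x_w^l$, and
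equals their common value whenever they all coincide.
\end{assumption}

In \cite{bravo}, $h_w^l$ is described as an unbiased linear combination of these
gradients. We state instead the property that the proof there uses. DRSA and both
BRAVO methods have it.

\begin{theorem}\label{thm:lower}
Fix $\mu>0$, a common initial model, and a network in which all regular agents have
equally many Byzantine neighbors. There are costs with $\mu_w=L_w=\mu$ and an attack
for which every method satisfying Assumption~\ref{as:span} has
$\|x^k-x^*\|^2=b^2/\mu^2$ for all $k\ge0$.
\end{theorem}

\begin{remark}
For $\alpha<\min\{\frac{\mu}{12L^2},\frac1{2\mu J}\}$, Theorem~\ref{thm:upper}
allows $\epsilon=\mu$ and $\eta=\mu-12\alpha L^2$. This gives
\begin{equation}
\limsup_{k\to\infty}\E\|x^k-x^*\|^2
\le\frac{b^2/\mu+\alpha(16r^2+4b^2)}{\mu-12\alpha L^2}
=\frac{b^2}{\mu^2}+O(\alpha)\qquad(\alpha\to0),
\end{equation}
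whose leading term is attained in Theorem~\ref{thm:lower}. In
Corollary~\ref{cor:bravo}, by contrast, $\epsilon\eta\le m^2/2$. Thus
$\Delta\ge2b^2/m^2$, which equals $8b^2/\mu^2$ on the same instance.
\end{remark}

\section{Conclusions}

The convergence theorem for BRAVO-SAGA and BRAVO-LSVRG follows from one
decomposition of the update around the optimal solution. The decomposition also
explains the result. Sample gradients enter only through differences that vanish
when the current and stored models equal $x^*$, so only the penalty and the attack
leave a lasting error. The penalty contributes $O(\alpha r^2)$, and the worst-case
contribution of the attack tends to $b^2/\mu^2$ as $\alpha\to0$.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
\textbf{Step 1.} We first record what the optimality of $x^*$ gives. Since the sign
is odd, grouping terms by edges yields
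\[
\langle t(x),y\rangle
=\lambda\sum_{\{w,v\}\in\mathcal{E}_R}\langle\sign(x_w-x_v),\,y_w-y_v\rangle
\le T(y),
\]
with equality at $y=x$. The one-sided derivative of $f+T$ at $x^*$ in the direction
$x-x^*$ is nonnegative, and that of the convex function $T$ is at most
$T(x)-T(x^*)$. Hence, for every $x$,
\begin{equation}\label{eq:opt}
0\le\langle f'(x^*),x-x^*\rangle+T(x)-T(x^*)
\le\langle f'(x^*)+t(x),\,x-x^*\rangle .
\end{equation}
Taking $x=x^*-f'(x^*)$ and using \eqref{eq:rb}, we get
$\|f'(x^*)\|^2\le r\|f'(x^*)\|$. Thus $\|f'(x^*)\|\le r$.

\medskip
\textbf{Step 2.} Fix $k$, put $e:=x^k-x^*$, and let $\E_k$ be the expectation given
the history before the draws of time $k$. Let $f'_i(x)$ stack the sampled gradients
$F'_{w,i_w^k}(x_w)$, and let $\phi_i$ stack the sampled points $\phi^k_{w,i_w^k}$.
The map $f'_i$ is $L$-Lipschitz with mean $f'$, and $\E_k\|\phi_i-x^*\|^2=S^k$. In
this notation, \eqref{eq:g} reads $g^k=f'_i(x^k)-f'_i(\phi_i)+\E_kf'_i(\phi_i)$.
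With $\xi:=f'_i(\phi_i)-f'_i(x^*)$, the direction in \eqref{eq:update} is therefore
\begin{equation}\label{eq:split}
g^k+t(x^k)+a^k
=\underbrace{f'_i(x^k)-f'_i(x^*)}_{u_1}
+\underbrace{\E_k\xi-\xi}_{u_2}
+\underbrace{f'(x^*)+t(x^k)}_{u_3}
+\underbrace{a^k}_{u_4}.
\end{equation}
The four terms satisfy
\begin{align*}
\E_k\langle u_1,e\rangle&\ge\mu\|e\|^2, &
\E_k\|u_1\|^2&\le L^2\|e\|^2 &&
\text{by Assumptions \ref{as:convex} and \ref{as:smooth}},\\
\E_k\langle u_2,e\rangle&=0, &
\E_k\|u_2\|^2&\le\E_k\|\xi\|^2\le L^2S^k &&
\text{by centering and Assumption \ref{as:smooth}},\\
\E_k\langle u_3,e\rangle&\ge0, &
\E_k\|u_3\|^2&\le4r^2 &&
\text{by Step 1 and \eqref{eq:rb}},\\
\E_k\langle u_4,e\rangle&\ge-b\|e\|, &
\E_k\|u_4\|^2&\le b^2 &&
\text{by \eqref{eq:rb}}.
\end{align*}
Expand $\|e-\alpha\sum_lu_l\|^2$, and use $\|\sum_lu_l\|^2\le4\sum_l\|u_l\|^2$ and
$2b\|e\|\le\epsilon\|e\|^2+b^2/\epsilon$. The constant terms add up to
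$\alpha^2(16r^2+4b^2)+\alpha b^2/\epsilon=\eta\alpha\Delta_0$, so
\begin{equation}\label{eq:step}
\E_k\|x^{k+1}-x^*\|^2-\|e\|^2
\le-\alpha(2\mu-\epsilon)\|e\|^2+4\alpha^2L^2\big(\|e\|^2+S^k\big)
+\eta\alpha\Delta_0 .
\end{equation}

\medskip
\textbf{Step 3.} Each stored point of agent $w$ becomes $x_w^k$ with probability
$1/J$, so $J(\E_kS^{k+1}-S^k)=\|e\|^2-S^k$. Adding $8\alpha^2L^2$ times this
identity to \eqref{eq:step}, and then using the two conditions in
\eqref{eq:budget}, we obtain
\[
\E_kV^{k+1}-V^k
\le-\alpha\,(2\mu-\epsilon-12\alpha L^2)\|e\|^2-4\alpha^2L^2S^k+\eta\alpha\Delta_0
\le-\eta\alpha\,(V^k-\Delta_0).
\]
Hence $\E[V^{k+1}]-\Delta_0\le(1-\eta\alpha)(\E[V^k]-\Delta_0)$. Since
$0<\eta\alpha\le1/2$, iterating gives \eqref{eq:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
We use the instance of \cite[Appendix~B]{bravo}, rescaled by $\mu$. Let
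$\tilde x^0$ be the initial model, $n$ the common value of $|\cB_w|$, and
$\mathbf 1\in\R^p$ the vector of ones. Set
\[
F_{w,j}(\tilde x)=\frac\mu2\|\tilde x-c\|^2,\qquad
c=\tilde x^0+\frac{\lambda n}{\mu}\mathbf 1,\qquad
z_{vw}^k=\tilde x^0-\mathbf 1 .
\]
Both $f$ and $T$ are nonnegative and vanish when every block equals $c$, so
$x_w^*=c$. If all regular models equal $\tilde x^0$ up to time $k$, then
$h_w^l=-\lambda n\mathbf 1$, $t_w(x^l)=0$ and $a_w^l=\lambda n\mathbf 1$ for
$l\le k$. These vectors sum to zero, so Assumption~\ref{as:span} forces
$x_w^{k+1}=\tilde x^0$. By induction the models never move, and
$\|x^k-x^*\|^2=|\cR|\lambda^2n^2p/\mu^2=b^2/\mu^2$.
\end{proof}

\end{document}
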